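\documentclass[10pt,a4paper,oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\x{\overline{x}}
\def\z{\overline{z}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\gph}{gph}

\begin{document}

\title[Existence of Projected Solutions]{Sufficient and Necessary Conditions for the Existence of Projected Solutions of Quasi Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Bianchi, Miglierina and Ramazannejad obtained projected solutions of quasi equilibrium problems in normed spaces, provided that the iterates of an algorithm are asymptotically regular. We prove existence without this proviso, under weaker assumptions on the bifunction and with neither monotonicity nor norm compactness. In separable spaces we give a finite dimensional scheme all of whose weak limit points are projected solutions. For pseudomonotone bifunctions on a Banach space, we identify a condition that is necessary and sufficient for solvability under all admissible constraints. For quasi variational inequalities with a nonzero affine operator, or with a monotone operator whose zero set has empty interior, such solvability is equivalent to the classical condition $S_+$.
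\end{abstract}

\maketitle

\section{Introduction}

Let $K$ be a nonempty subset of a real normed space $X$, and let $f$ be a real valued bifunction. The \emph{equilibrium problem} $EP(f,K)$ asks for a point $z\in K$ satisfying
$$
f(z,y)\ge 0\quad \forall y\in K.
$$
We write $\Sol(f,K)$ for the set of these points. Optimization problems, variational inequalities and Nash games all take this form (see \cite{BluOet94,BreNiSta72}).

In the \emph{quasi equilibrium problem} $QEP(f,\Phi)$ the constraint is given by a map $\Phi:C\rightrightarrows X$, and one looks for $x\in C$ with $x\in S(x):=\Sol(f,\Phi(x))$. If $\Phi$ takes values outside $C$, it need not even have a fixed point. Following \cite{AusSulVet2016,CoZu2019}, one then looks for $\x\in C$ and $\z\in X$ such that
\begin{equation}\label{QEP}
\z\in S(\x)\quad\text{and}\quad \x\in P_C(\z),
\end{equation}
where $P_C$ is the metric projection onto $C$. The point $\x$ is a \emph{projected solution}, and we call $(\x,\z)$ a \emph{projected pair}.

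The first existence theorems in infinite dimension use compactness in the norm topology (see \cite{Milasi22,CGMS24}, the latter without monotonicity). Bianchi, Miglierina and Ramazannejad \cite{BMR} worked with weakly compact sets and bifunctions of type $S_+$. Their main result, recalled in Theorem \ref{th:BMR}, concerns the iteration $x_{n+1}\in P_C(S(x_n))$: if $\|x_{n+1}-x_n\|\to0$, then a weak limit point of $\{x_n\}$ is a projected solution. They also showed that the iteration may cycle from every starting point other than the solution, and they proposed to study existence under the same or weaker assumptions on the data. Two difficulties arise here. The sets $S(x)$ need not be convex, and the graph of $P_C$ need not be weakly closed.

The closest subsequent result known to us is due to Benedetti and Lorenzini \cite{BenLor24}. They treat quasi variational inequalities in Banach spaces without compactness, assuming that the operator is of type $S_+$ or that the constraint map is condensing. In both cases the operator is also pseudomonotone or properly quasimonotone. The algorithms of \cite{AJSV25,OSV26} rely on monotonicity assumptions too. For self-maps, Kanzow and Steck \cite{KanSteck19} and Bianchi, Kassay and Pini \cite{Bikapi21} obtained existence by penalization, with weak compactness and Brezis pseudomonotonicity.

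Our results are the following.
\begin{enumerate}[(1)]
\item Under assumptions on the data weaker than those of \cite{BMR}, a projected solution always exists (Theorem \ref{th:main}). No asymptotic regularity, monotonicity, completeness or separability is required.
\item In separable spaces, a Galerkin scheme generates a sequence all of whose weak limit points are projected solutions (Theorem \ref{th:alg}).
\item If $f(z,\cdot)$ is convex, condition $S_+$ can be relaxed further, to a condition that we denote by $\Sigma_>$ (Theorem \ref{th:convex}).
\item For pseudomonotone bifunctions on a Banach space, $\Sigma_>$ is also necessary for solvability under all admissible constraints (Theorem \ref{th:iff}). For monotone and for affine operators we express this solvability in terms of $S_+$ (Theorems \ref{th:monotone} and \ref{th:affine}). In particular, the theorem of Kanzow and Steck does not extend to non-self maps, even for constant operators.
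\end{enumerate}
We do not deal with the condensing maps or the upper sign continuous operators considered in \cite{BenLor24}.

Section 2 collects the tools. Section 3 contains the existence theorems and the algorithm, and Section 4 proves necessity. Section 5 is devoted to quasi variational inequalities.

\section{Preliminaries}

The symbols $\to^s$, $\to^w$ and $\to^{w^*}$ stand for strong, weak and weak$^*$ convergence, and $B_X$ is the closed unit ball. Topological terms refer to the norm unless otherwise stated. We write $[z,u]$ for a closed segment and set $]z,u]=\{z+t(u-z):0<t\le1\}$.

We use three facts on weak compactness (see \cite[Section 2.8]{Megginson}). In a normed space, every sequence in a weakly compact set has a weakly convergent subsequence. Every point in the weak closure of a relatively weakly compact set $A$ is the weak limit of a sequence in $A$. In a Banach space, the closed convex hull of a weakly compact set is weakly compact.

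\subsection{Constraint maps and their selections}

\begin{definition}\label{def:adm}
Let $C\subseteq X$ be nonempty, convex and weakly compact, and let $\Phi:C\rightrightarrows X$. The pair $(C,\Phi)$ is \emph{admissible} if
\begin{enumerate}[(i)]
\item $\Phi$ has nonempty convex values;
\item $\Phi(C)$ is relatively weakly compact;
\item $d(y,\Phi(x_n))\to0$ whenever $x_n\to^wx$ in $C$ and $y\in\Phi(x)$;
\item $\gph\Phi$ is weakly closed in $C\times X$.
\end{enumerate}
\end{definition}

These are the hypotheses of \cite{BMR}. There, (iii) is called sequential weak lower semicontinuity and is required only along a subsequence. The two formulations are equivalent, since the latter applies to every subsequence. For an admissible pair, the sets $\gph\Phi$, $\Phi(C)$ and $\Phi(x)$ are weakly compact.

By a \emph{selection} of $\Phi$ we mean a map $s:C\to X$ with $s(x)\in\Phi(x)$ for all $x$, which is continuous from the weak topology to the norm topology.

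\begin{theorem}[{\cite[Theorem 3.2$''$ and Lemma 5.2]{Michael}}]\label{th:Michael}
Let $F$ be a lower semicontinuous map from a compact Hausdorff space to a Banach space, with nonempty closed convex values. Then $F$ has a continuous selection. If the domain is metrizable and the Banach space is separable, there are continuous selections $s_1,s_2,\dots$ such that $\{s_j(x):j\ge1\}$ is dense in $F(x)$ for every $x$.
\end{theorem}

\begin{lemma}\label{lem:sel}
Let $(C,\Phi)$ be admissible. For each $(x_0,y_0)\in\gph\Phi$ there is a selection $s$ with $s(x_0)=y_0$. If $X$ is separable, there are selections $s_1,s_2,\dots$ such that $\{s_j(x):j\ge1\}$ is dense in $\Phi(x)$ for every $x\in C$.
\end{lemma}

\begin{proof}
The values of $\Phi$ are weakly compact, so they are closed in the completion $\widehat X$ of $X$. Let $V\subseteq\widehat X$ be open. By (iii), the set $\{x\in C:\Phi(x)\cap V=\emptyset\}$ is weakly sequentially closed. Being contained in $C$, it is weakly closed. Thus $\Phi$ is lower semicontinuous from $C$, with the weak topology, to $\widehat X$. It remains so if $\Phi(x_0)$ is replaced by $\{y_0\}$. If $X$ is separable, $C$ is weakly metrizable. Both claims now follow from Theorem \ref{th:Michael}.
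\end{proof}

\subsection{Metric projection and renorming}

Recall that $P_C(z)=\{x\in C:\|z-x\|=d(z,C)\}$. By weak lower semicontinuity of the norm, for every $c\in X$,
\begin{equation}\label{eq:proj}
\left.\begin{array}{c} x_n\to^wx,\quad z_n\to^sz,\\ \|z_n-x_n\|\le\|z_n-c\|+o(1)\end{array}\right\}
\quad\Longrightarrow\quad \|z-x\|\le\|z-c\|.
\end{equation}

A norm has the \emph{Kadec--Klee property} if $z_n\to^wz$ and $\|z_n\|\to\|z\|$ imply $z_n\to^sz$. By Troyanski's theorem \cite{Tro71}, a Banach space that is the closed linear span of a weakly compact set has an equivalent locally uniformly convex norm. Such a norm has the Kadec--Klee property.

\subsection{Some classes of bifunctions}

Let $D\subseteq X$ and $f:D\times D\to\R$. The bifunction $f$ is \emph{pseudomonotone} if $f(z,y)\ge0$ implies $f(y,z)\le0$. It is \emph{of type $S_+$} on $D$ if $z_n\to^wz$ in $D$ and $\liminf f(z_n,z)\ge0$ imply $z_n\to^sz$. The result that we improve is the following.

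\begin{theorem}[{\cite[Theorem 3.1]{BMR}}]\label{th:BMR}
Let $(C,\Phi)$ be admissible and $D=\Phi(C)$. Assume that, for all $z,y,y'\in D$,
\begin{enumerate}[(a)]
\item $f(z,z)=0$;
\item $\{w\in D:f(z,w)<0\}$ is convex;
\item $f(\cdot,y)$ is upper semicontinuous;
\item $f$ is of type $S_+$ on $D$;
\item $|f(z,y)-f(z,y')|\le h(z)\|y-y'\|$, with $h\ge0$ bounded on bounded sets.
\end{enumerate}
If $x_{n+1}\in P_C(S(x_n))$ for all $n$ and $\|x_{n+1}-x_n\|\to0$, then $\{x_n\}$ has a weak limit point that is a projected solution.
\end{theorem}

We shall replace (d) by conditions that involve only the sign of $f$. The idea of testing $f$ along segments goes back to \cite{BreNiSta72}.

\begin{definition}\label{def:Sigma}
Consider sequences such that $[z_n,u_n]\subseteq D$, $z_n\to^wz\in D$ and $u_n\to^sz$. We say that $f$ is
\begin{enumerate}[(1)]
\item \emph{of type $\Sigma_\ge$} on $D$ if $z_n\to^sz$ whenever $f(z_n,\cdot)\ge0$ on $[z_n,u_n]$ for all $n$;
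\item \emph{of type $\Sigma_>$} on $D$ if $z_n\to^sz$ whenever $f(z_n,\cdot)>0$ on $]z_n,u_n]$ for all $n$.
\end{enumerate}
\end{definition}

Both conditions hold if $D$ is compact. When $f$ vanishes on the diagonal, $\Sigma_\ge$ implies $\Sigma_>$. The bifunction $f\equiv0$ on $\ell_2$ shows that the converse is false.

\section{Projected solutions via finite dimensional approximation}

\subsection{The main existence theorem}

With $D=\Phi(C)$, our assumptions on $f:D\times D\to\R$ are:
\begin{enumerate}[(F1)]
\item $z\notin\co\{y\in\Phi(x):f(z,y)<0\}$ for every $(x,z)\in\gph\Phi$;
\item $\{(z,y)\in D\times D:f(z,y)\ge0\}$ is closed in $D\times D$;
\item $f$ is of type $\Sigma_\ge$ on $D$.
\end{enumerate}

\begin{theorem}\label{th:main}
Let $(C,\Phi)$ be an admissible pair in a normed space, and let $f$ satisfy {\rm(F1)--(F3)}. Then $QEP(f,\Phi)$ has a projected solution. Moreover, every sequence of projected pairs $(x_n,z_n)$ has a subsequence along which $x_n\to^w\x$ and $z_n\to^s\z$, where $(\x,\z)$ is a projected pair.
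\end{theorem}

For the proof we replace $C$ by a polytope, and $\Phi$ by a moving polytope whose vertices are selections. Michael's theorem has been applied to quasi equilibria in \cite{Cub95,CoZu2019,CGMS24}. The partition of unity argument in the next lemma is in the style of Browder \cite{Bro68}.

\begin{lemma}\label{lem:finite}
Let $(C,\Phi)$ be admissible and assume {\rm(F1)} and {\rm(F2)}. Let $Q\subseteq C$ be a nonempty polytope, let $s_1,\dots,s_k$ be selections, and put $K(x)=\co\{s_1(x),\dots,s_k(x)\}$. Then there are $x\in Q$ and $z\in\Sol(f,K(x))$ with $x\in P_Q(z)$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the standard simplex of $\R^k$. On $W=Q\times\Delta$ consider the continuous map $\zeta(x,\lambda)=\sum_j\lambda_js_j(x)\in\Phi(x)$. For $c\in Q$ and $\mu\in\Delta$, the sets
\begin{align*}
U_c&=\{(x,\lambda)\in W:\|\zeta(x,\lambda)-c\|<\|\zeta(x,\lambda)-x\|\},\\
V_\mu&=\{(x,\lambda)\in W:f(\zeta(x,\lambda),\zeta(x,\mu))<0\}
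\end{align*}
are open in $W$, the second by (F2). If the lemma is false, they cover $W$. Take a finite subcover $\{U_{c_i}\}\cup\{V_{\mu^l}\}$ and a subordinate partition of unity $\{\alpha_i\}\cup\{\beta_l\}$. By Brouwer's theorem, the self-map of $W$
$$
(x,\lambda)\mapsto\sum_i\alpha_i(x,\lambda)\,(c_i,\lambda)+\sum_l\beta_l(x,\lambda)\,(x,\mu^l)
$$
has a fixed point $(x,\lambda)$. At this point,
$$
\sum_i\alpha_i(c_i-x)=0,\qquad\sum_l\beta_l(\mu^l-\lambda)=0.
$$
Put $z=\zeta(x,\lambda)$. If some $\alpha_i$ is positive, then $x$ is a convex combination of points strictly closer to $z$ than $x$ is, which is impossible. Hence $\sum_l\beta_l=1$ and $z=\sum_l\beta_l\zeta(x,\mu^l)$. Since $f(z,\zeta(x,\mu^l))<0$ whenever $\beta_l>0$, this contradicts (F1).
\end{proof}

The passage to the limit adapts an argument from \cite{BMR}.

\begin{lemma}\label{lem:limit}
Let $f$ satisfy {\rm(F2)} and {\rm(F3)} on a set $D\subseteq X$. Let $K_n\subseteq D$ be convex, and suppose that $z_n\in\Sol(f,K_n)$, $z_n\to^wz\in D$ and $d(z,K_n)\to0$. Then $z_n\to^sz$, and $f(z,y)\ge0$ for every $y\in D$ such that $d(y,K_n)\to0$.
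\end{lemma}

\begin{proof}
Choose $u_n\in K_n$ with $u_n\to^sz$. Since $[z_n,u_n]\subseteq K_n$, (F3) gives $z_n\to^sz$. Now choose $y_n\in K_n$ with $y_n\to^sy$. Then $f(z_n,y_n)\ge0$, and (F2) gives $f(z,y)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $A$ be a nonempty finite subset of $C$ and $\mathcal S$ a nonempty finite set of selections. Denote by $E(A,\mathcal S)$ the set of all $(x,z)\in\gph\Phi$ such that
$$
\|z-x\|\le\|z-c\|\quad\forall c\in A,\qquad
f(z,y)\ge0\quad\forall y\in\co\big(\{z\}\cup\{s(x):s\in\mathcal S\}\big).
$$
This set is nonempty by Lemma \ref{lem:finite} with $Q=\co A$, and it decreases when $A$ and $\mathcal S$ increase. Since $\gph\Phi$ is weakly compact, some $(\x,\z)\in\gph\Phi$ belongs to the weak closure of every $E(A,\mathcal S)$.

Fix $c\in C$ and $y\in\Phi(\x)$. By Lemma \ref{lem:sel}, there are selections with $s_1(\x)=\z$ and $s_2(\x)=y$. The set $E(\{c\},\{s_1,s_2\})$ is relatively weakly compact, so it contains a sequence $(x_n,z_n)\to^w(\x,\z)$. Put
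$$
K_n=\co\{z_n,s_1(x_n),s_2(x_n)\}\subseteq\Phi(x_n).
$$
Then $z_n\in\Sol(f,K_n)$, $s_1(x_n)\to^s\z$ and $s_2(x_n)\to^sy$. Lemma \ref{lem:limit} yields $z_n\to^s\z$ and $f(\z,y)\ge0$. By \eqref{eq:proj}, $\|\z-\x\|\le\|\z-c\|$. As $c$ and $y$ are arbitrary, $(\x,\z)$ is a projected pair.

For the last claim, extract a subsequence converging weakly in $\gph\Phi$. Then apply Lemma \ref{lem:limit} with $K_n=\Phi(x_n)$, using (iii), and conclude by \eqref{eq:proj}.
\end{proof}

\begin{corollary}\label{cor:BMR}
Let $(C,\Phi)$ be admissible. Conditions {\rm(a)--(e)} of Theorem \ref{th:BMR} imply {\rm(F1)--(F3)}, and hence the existence of a projected solution.
\end{corollary}

\begin{proof}
By (a) and (b), the set $\{y\in\Phi(x):f(z,y)<0\}$ is convex and does not contain $z$. This is (F1). The set $D$ is bounded, so (e) shows that if $z_n\in D$, $y_n\to^sy$ in $D$ and $f(z_n,y_n)\ge0$, then $\liminf f(z_n,y)\ge0$. Together with (c) this gives (F2). Together with (d), taking $y_n=u_n$ and $y=z$, it gives (F3).
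\end{proof}

In reflexive spaces, both $C$ and $\Phi$ may be unbounded if $f$ satisfies a standard coercivity condition.

\begin{corollary}\label{cor:coercive}
Let $C$ be a nonempty closed convex subset of a reflexive space. Let $\Phi$ satisfy {\rm(i)}, {\rm(iii)} and {\rm(iv)}, and let $f$ satisfy {\rm(F1)--(F3)}. Suppose that there is $r>0$ such that, whenever $(x,z)\in\gph\Phi$ and $\|z\|>r$, some $y\in\Phi(x)$ satisfies $\|y\|\le\|z\|$ and $f(z,y)<0$. Then a projected solution exists.
\end{corollary}

\begin{proof}
Fix $c_0\in C$ and put $C_0=C\cap(2r+\|c_0\|)B_X$. If $\|z\|\le r$, then $\emptyset\ne P_C(z)\subseteq C_0$, so $P_{C_0}(z)=P_C(z)$. By (iii) and the weak compactness of $C_0$, the number $\rho=\sup_{x\in C_0}d(0,\Phi(x))$ is finite.

For integers $n>\rho$, set $\Phi_n(x)=\Phi(x)\cap nB_X$. The points of norm less than $n$ are dense in $\Phi_n(x)$, so $\Phi_n$ inherits (iii) on $C_0$. Thus $(C_0,\Phi_n)$ is admissible, and Theorem \ref{th:main} gives a projected pair $(x_n,z_n)$ for it. Coercivity forces $\|z_n\|\le r$, whence $x_n\in P_C(z_n)$. Along a subsequence, $(x_n,z_n)\to^w(\x,\z)\in\gph\Phi$. By (iii), $d(y,\Phi_n(x_n))\to0$ for every $y\in\Phi(\x)$. Lemma \ref{lem:limit} and \eqref{eq:proj} complete the proof.
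\end{proof}

\begin{example}
Let $X=\ell_2$, with canonical basis $\{e_k\}$, and let $C=B_X$. Put $\Phi(x)=g(x)+B_X$, where $g:C\to X$ is any weak-to-norm continuous map, and
$$
f(z,y)=\langle z-2\langle z,e_1\rangle e_1,\,y-z\rangle.
$$
The pair $(C,\Phi)$ is admissible and (F1)--(F3) hold, so a projected solution exists. No value of $\Phi$ is compact. Also, $f(e_1,-e_1)=f(-e_1,e_1)=2$, so $f$ is not even quasimonotone. If $g(x)=0$, then $S(x)=\{-e_1,0,e_1\}$ is disconnected.
\end{example}

The next example, in the spirit of \cite{FraVil89}, shows that weak convergence in (iii) cannot be replaced by strong convergence.

\begin{example}
Let $X=\ell_2$, $C=B_X$, $f(z,y)=\langle z,y-z\rangle$ and $\Phi(x)=\{e_1+Lx\}$, where $L$ is the bounded linear operator with $Le_k=\frac{2k}{k+1}e_{k+1}$. The map $\Phi$ is Lipschitz and satisfies (i), (ii) and (iv). A projected solution would satisfy $x=\lambda(e_1+Lx)$, with either $\lambda=1$, or $0<\lambda<1$ and $\|x\|=1$. Its $k$-th coordinate would be $(2\lambda)^k/(2k)$. This forces $\lambda\le1/2$ and $\|x\|^2\le\pi^2/24<1$, so there is no projected solution.
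\end{example}

\subsection{An approximation procedure}

Let $X$ be separable. Fix a dense sequence $\{c_i\}$ in $C$ and selections $\{s_j\}$ as in Lemma \ref{lem:sel}.

\bigskip
\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1:} Galerkin procedure with moving vertices\\
\hline
(1) Set $n=1$.\\
(2) Put $C_n=\co\{c_1,\dots,c_n\}$ and $K_n(x)=\co\{s_1(x),\dots,s_n(x)\}$.\\
(3) Find $x_n\in C_n$ and $z_n\in\Sol(f,K_n(x_n))$ with $x_n\in P_{C_n}(z_n)$.\\
(4) Replace $n$ by $n+1$ and return to (2).\\
\hline
\end{tabular}
\end{center}
\bigskip

The unknowns in step (3) are $2n$ barycentric coordinates. In the \emph{inexact version} we fix tolerances $0\le\e_n\to0$ and only ask for $x_n\in C_n$ and $z_n\in K_n(x_n)$ such that
\begin{equation}\label{eq:inexact}
\|z_n-x_n\|\le\|z_n-c_i\|+\e_n,\qquad f(z_n,s_i(x_n))\ge-\e_n\qquad(i=1,\dots,n).
\end{equation}

\begin{theorem}\label{th:alg}
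Let $(C,\Phi)$ be an admissible pair in a separable normed space, and assume {\rm(F1)--(F3)}. Then Algorithm 1 is well defined. Every subsequence of $\{(x_n,z_n)\}$ has a further subsequence along which $x_n\to^w\x$ and $z_n\to^s\z$, where $(\x,\z)$ is a projected pair. In particular, every weak limit point of $\{x_n\}$ is a projected solution. Under {\rm(a)--(e)}, the same conclusions hold for the inexact version.
\end{theorem}

\begin{proof}
Step (3) is solvable by Lemma \ref{lem:finite}, and its solutions satisfy \eqref{eq:inexact}. From any subsequence we can extract one with $(x_n,z_n)\to^w(\x,\z)\in\gph\Phi$. For $y\in\Phi(\x)$ and every $j$,
$$
\limsup_n\,\min_{i\le n}\|y-s_i(x_n)\|\le\|y-s_j(\x)\|.
$$
By density, there are indices $i_n\le n$ with $s_{i_n}(x_n)\to^sy$.

In the exact version, Lemma \ref{lem:limit} now gives $z_n\to^s\z$ and $\z\in S(\x)$. In the inexact version, \eqref{eq:inexact} and (e) give $\liminf f(z_n,y)\ge0$ for every $y\in\Phi(\x)$. Taking $y=\z$, we get $z_n\to^s\z$ from (d), and then $\z\in S(\x)$ from (c). In both cases \eqref{eq:proj} yields $\|\z-\x\|\le\|\z-c_i\|$ for all $i$. Hence $\x\in P_C(\z)$.
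\end{proof}

\begin{remark}
If the projected solution is unique, the whole sequence $\{x_n\}$ converges weakly to it. In a Hilbert space one may take $s_j(x)=P_{\Phi(x)}(a_j)$, with $\{a_j\}$ dense in $X$. Indeed, if $x_n\to^wx$, then (iii) gives $\limsup\|a_j-s_j(x_n)\|\le\|a_j-s_j(x)\|$. By (ii) and (iv) it follows that $s_j(x_n)\to^ws_j(x)$, and the Kadec--Klee property makes the convergence strong.
\end{remark}

\subsection{Convex bifunctions}

When $f(z,\cdot)$ is convex, a regularization of Tikhonov type allows us to weaken (F3).

\begin{theorem}\label{th:convex}
Let $(C,\Phi)$ be an admissible pair in a normed space, and let $D=\Phi(C)$. Suppose that
\begin{enumerate}[(G1)]
\item $f(z,z)=0$ and $f(z,\cdot)$ is convex on $\Phi(x)$, for every $(x,z)\in\gph\Phi$;
\item $f$ is upper semicontinuous on $D\times D$;
\item $f$ is of type $\Sigma_>$ on $D$.
\end{enumerate}
Then $QEP(f,\Phi)$ has a projected solution.
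\end{theorem}

\begin{proof}
Let $\psi$ be an equivalent norm with the Kadec--Klee property on the closed linear span of $D$ in the completion of $X$. For $\e>0$ put
$$
f_\e(z,y)=f(z,y)+\e\big(\psi(y)-\psi(z)\big).
$$

\emph{Claim.} Let $\e_n>0$, $[z_n,u_n]\subseteq D$, $z_n\to^wz\in D$ and $u_n\to^sz$. If $f_{\e_n}(z_n,\cdot)\ge0$ on $[z_n,u_n]$ for all $n$, then $z_n\to^sz$.

Split the indices into two classes, and disregard a class if it is finite. The first class consists of those $n$ for which $f(z_n,\cdot)>0$ on $]z_n,u_n]$. Along it, $z_n\to^sz$ by (G3). For any other $n$ there is $y\in\,]z_n,u_n]$ with $f(z_n,y)\le0$, and so $\psi(y)\ge\psi(z_n)$. By convexity, $\psi(u_n)\ge\psi(z_n)$. Along the second class we therefore have $\limsup\psi(z_n)\le\psi(z)$. Weak lower semicontinuity and the Kadec--Klee property give $z_n\to^sz$, and the claim is proved.

By (G1), (G2) and the claim, each $f_\e$ satisfies (F1)--(F3). Theorem \ref{th:main} provides a projected pair $(x_n,z_n)$ for $f_{1/n}$. Along a subsequence, $(x_n,z_n)\to^w(\x,\z)\in\gph\Phi$. By (iii) there are $u_n\in\Phi(x_n)$ with $u_n\to^s\z$, and the claim gives $z_n\to^s\z$. Hence $\x\in P_C(\z)$ by \eqref{eq:proj}. Finally, given $y\in\Phi(\x)$, choose $y_n\in\Phi(x_n)$ with $y_n\to^sy$. Since $\psi$ is bounded on $D$,
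$$
f(\z,y)\ge\limsup f(z_n,y_n)=\limsup f_{1/n}(z_n,y_n)\ge0.\qedhere
$$
\end{proof}

\section{A necessary and sufficient condition}

In this section $X$ is a Banach space. We say that $f:X\times X\to\R$ has the \emph{projected solution property} if $QEP(f,\Phi)$ has a projected solution for every admissible pair $(C,\Phi)$. An admissible pair is \emph{elementary} if each $\Phi(x)$ is a segment or a point, and depends on $x$ only through one continuous linear functional. These notions, like $S_+$ and $\Sigma_>$, are invariant under translations of $X$.

\begin{theorem}\label{th:iff}
Let $f:X\times X\to\R$ be upper semicontinuous and pseudomonotone, with $f(z,z)=0$ and $f(z,\cdot)$ convex for every $z$. The following are equivalent:
\begin{enumerate}[(1)]
\item $f$ has the projected solution property;
\item $QEP(f,\Phi)$ has a projected solution for every elementary admissible pair;
\item $f$ is of type $\Sigma_>$ on $X$.
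\end{enumerate}
\end{theorem}

We need two lemmas. The first is a routine extraction of subsequences.

\begin{lemma}\label{lem:subseq}
Let $z_n\to^w0$ with $\|z_n\|\ge\rho>0$, and let $\{z_n^*\}\subseteq X^*$ be bounded. After passing to a subsequence, we have
\begin{enumerate}[(1)]
\item $\langle z_m^*,z_n\rangle\to0$ as $m,n\to\infty$ with $m\ne n$;
\item $\|p\|\ge\rho/3$ for all $m\ne n$ and $p\in[z_m,z_n]$.
\end{enumerate}
Both properties are inherited by further subsequences.
\end{lemma}

\begin{proof}
By a diagonal argument, we may assume that $a_n=\lim_m\langle z_m^*,z_n\rangle$ exists for every $n$. If $z^*$ is a weak$^*$ cluster point of $\{z_m^*\}$, then $a_n=\langle z^*,z_n\rangle\to0$. Choose $n_1<n_2<\cdots$ so that, for $j<k$,
$$
|\langle z^*_{n_j},z_{n_k}\rangle|\le1/k,\qquad|\langle z^*_{n_k},z_{n_j}\rangle-a_{n_j}|\le1/k.
$$
This gives (1). Next apply (1) to unit functionals $g_n$ with $\langle g_n,z_n\rangle=\|z_n\|$. Dropping finitely many terms, we get $|\langle g_m,z_n\rangle|\le\rho/3$ for $m\ne n$. If $p=\theta z_m+(1-\theta)z_n$, we may assume by symmetry that $\theta\ge1/2$. Then $\|p\|\ge\langle g_m,p\rangle\ge\rho/2-\rho/6$.
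\end{proof}

The second lemma turns a jump of the solutions, in norm, into a problem with no projected solution. Given sequences $\{z_n\}$ and $\{v_n\}$, let $p,v:[1,\infty)\to X$ be the maps that are affine on each $[n,n+1]$ and satisfy $p(n)=z_n$ and $v(n)=v_n$.

\begin{lemma}\label{lem:obstruction}
Let $f:X\times X\to\R$, $z_n\to^w0$ and $v_n\to^s0$. Suppose that there is $\eta>0$ such that, for all large $t$, every $w\in\Sol(f,[v(t),p(t)])$ satisfies $\|w\|\ge2\eta$. Then some elementary admissible pair has no projected solution.
\end{lemma}

\begin{proof}
Choose $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$. Dropping finitely many terms, we may assume that the hypothesis holds for all $t\ge1$, and that $\|v_n\|\le\eta$ and $|\langle e^*,z_n\rangle|\le\eta/2$ for all $n$. The set
$$
C=\overline{\co}\big(\{0\}\cup\{z_n+\eta e:n\ge1\}\big)
$$
is weakly compact. With $\kappa=\eta/(2\eta+2\sup_n\|z_n\|)$ we have
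\begin{equation}\label{eq:cone}
\langle e^*,x\rangle\ge\kappa\|x\|\quad\forall x\in C,
\end{equation}
because this inequality defines a closed convex set containing $0$ and all the points $z_n+\eta e$. Put $\gamma=\kappa\eta$, and define the weakly continuous function $\tau:C\to[1,\infty]$ by
$$
\tau(x)=\begin{cases}\gamma/(\gamma-\langle e^*,x\rangle)&\text{if }\langle e^*,x\rangle<\gamma,\\ \infty&\text{otherwise.}\end{cases}
$$
Set $p(\infty)=v(\infty)=0$ and $\Phi(x)=[v(\tau(x)),p(\tau(x))]$.

On $[1,\infty]$ the map $v$ is norm continuous and the map $p$ is weakly continuous. Hence $\gph\Phi$ is a weakly continuous image of $C\times[0,1]$, which gives (ii) and (iv). If $\tau(x)<\infty$, condition (iii) holds at $x$ because $p$ and $v$ are norm continuous at $\tau(x)$. If $\tau(x)=\infty$, it holds because $\Phi(x)=\{0\}$ and $v(\tau(x_n))\to^s0$ whenever $x_n\to^wx$. So $(C,\Phi)$ is an elementary admissible pair.

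Suppose that $(x,z)$ is a projected pair, and let $t=\tau(x)$. If $t=\infty$, then $z=0\in C$, so $x=0$ and $t=1$, a contradiction. If $t<\infty$, then $z=\alpha v(t)+(1-\alpha)p(t)$ for some $\alpha\in[0,1]$, and $\|z\|\ge2\eta$. The point $(1-\alpha)(p(t)+\eta e)$ belongs to $C$ and lies within distance $\eta$ of $z$. Thus $\|z-x\|\le\eta$, and so $\|x\|\ge\eta$. By \eqref{eq:cone}, $\langle e^*,x\rangle\ge\gamma$. This means $t=\infty$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
Theorem \ref{th:convex} gives (3)$\Rightarrow$(1), and (1)$\Rightarrow$(2) is trivial. Suppose that (3) fails. After a translation and a passage to a subsequence, there are $z_n\to^w0$ and $u_n\to^s0$ such that $\|z_n\|\ge\rho>0$ and $f(z_n,\cdot)>0$ on $]z_n,u_n]$.

\emph{Step 1: separation.} The function $f(z_n,\cdot)$ is convex and upper semicontinuous on $X$, hence continuous. So $L_n=\{w:f(z_n,w)\le0\}$ is closed and convex. It contains $z_n$ but not $y_n=z_n+(u_n-z_n)/n$. Choose a unit functional $z_n^*$ with $\sup_{L_n}z_n^*<\langle z_n^*,y_n\rangle$, and put $\e_n=\|u_n\|+\|u_n-z_n\|/n$, so that $\e_n\to0$. Since $z_n\in L_n$, we have $\langle z_n^*,u_n-z_n\rangle>0$, and therefore
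\begin{equation}\label{eq:diag}
\langle z_n^*,z_n\rangle\le\e_n.
\end{equation}
If $\langle z_n^*,w-z_n\rangle>\e_n$, then $w\notin L_n$, that is, $f(z_n,w)>0$. By pseudomonotonicity,
\begin{equation}\label{eq:minty}
\langle z_n^*,w-z_n\rangle>\e_n\quad\Longrightarrow\quad f(w,z_n)<0.
\end{equation}
We pass to a subsequence of $\{(z_n,z_n^*,\e_n)\}$ given by Lemma \ref{lem:subseq}.

\emph{Step 2: common directions.} We show that, after passing to a further subsequence, there is a bounded sequence $\{d_n\}_{n\ge2}$ in $X$ with
\begin{equation}\label{eq:dir}
\langle z_m^*,d_n\rangle\ge1\quad\text{whenever }|m-n|\le1.
\end{equation}
If $\limsup\langle z_n^*,d\rangle>0$ for some $d$, we take all the $d_n$ equal to a suitable multiple of $d$. Otherwise $z_n^*\to^{w^*}0$. In that case choose unit vectors $b_n$ with $\langle z_n^*,b_n\rangle\ge3/4$, and pass to a subsequence for which $|\langle z_m^*,b_n\rangle|\le1/100$ whenever $m>n$. The values of $z_{n-1}^*$, $z_n^*$ and $z_{n+1}^*$ at $5b_{n-1}+2b_n+b_{n+1}$ are then at least $0.75$, $0.45$ and $0.68$, respectively. So $d_n=3(5b_{n-1}+2b_n+b_{n+1})$ satisfies \eqref{eq:dir}.

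\emph{Step 3: the segments.} The numbers
$$
\omega_n=\frac1n+\e_n+\e_{n+1}+|\langle z_n^*,z_{n+1}\rangle|+|\langle z_{n+1}^*,z_n\rangle|
$$
tend to $0$. Put $v_1=0$ and $v_n=4(\omega_{n-1}+\omega_n)d_n$ for $n\ge2$, so that $v_n\to^s0$. Let $n\ge2$, $t\in[n,n+1]$ and $m\in\{n,n+1\}$. By \eqref{eq:diag} and \eqref{eq:dir},
$$
\langle z_m^*,v(t)-z_m\rangle\ge3\omega_n,\qquad\langle z_m^*,p(t)-z_m\rangle\ge-\omega_n.
$$
Let $w=\alpha v(t)+(1-\alpha)p(t)$ with $1/2\le\alpha\le1$. Then
$$
\langle z_m^*,w-z_m\rangle\ge(4\alpha-1)\omega_n\ge\omega_n>\e_m.
$$
By \eqref{eq:minty}, both $f(w,z_n)$ and $f(w,z_{n+1})$ are negative. Hence $f(w,p(t))<0$ by convexity. Every $w\in\Sol(f,[v(t),p(t)])$ therefore has $\alpha<1/2$, and
$$
\|w\|\ge\tfrac12\|p(t)\|-\|v(t)\|\ge\rho/6-\|v(t)\|\ge\rho/7
$$
for large $t$. By Lemma \ref{lem:obstruction}, (2) fails.
\end{proof}

For the problem of minimizing the norm over a moving set, the theorem characterizes a geometric property of the space.

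\begin{corollary}
The bifunction $f(z,y)=\|y\|-\|z\|$ has the projected solution property if and only if the norm has the Kadec--Klee property.
\end{corollary}

\begin{proof}
We apply Theorem \ref{th:iff}. In the situation of Definition \ref{def:Sigma}(2) we have $\|z_n\|<\|u_n\|\to\|z\|$, so the Kadec--Klee property implies $\Sigma_>$.

Conversely, suppose that $q_n\to^wz$ and $\|q_n\|\to\|z\|$, but $q_n\not\to^sz$. Then $z\ne0$, and we may assume $\|z\|=1$. Take a unit functional $z^*$ with $\langle z^*,z\rangle=1$, and put
$$
\e_n=2\big|\|q_n\|-1\big|+|\langle z^*,q_n\rangle-1|+\frac1n,\qquad u_n=(1+\e_n)z,\qquad z_n=\frac{q_n+u_n}2.
$$
Then $\|z_n\|\ge\langle z^*,z_n\rangle>\|q_n\|$. By convexity, $\|y\|>\|z_n\|$ for all $y\in\,]z_n,u_n]$. Since $u_n\to^sz$, $z_n\to^wz$ and $z_n\not\to^sz$, condition $\Sigma_>$ fails.
\end{proof}

\section{Set-valued quasi variational inequalities}

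For $T:X\rightrightarrows X^*$, the problem $QVI(T,\Phi)$ is the quasi equilibrium problem associated with
$$
G_T(z,y)=\sup_{z^*\in T(z)}\langle z^*,y-z\rangle.
$$
We say that $T$ has the projected solution property if $G_T$ has it. Recall that $T$ is \emph{bounded} if it maps bounded sets to bounded sets. It is \emph{of type $S_+$} if $z_n\to^wz$, $z_n^*\in T(z_n)$ and $\liminf\langle z_n^*,z-z_n\rangle\ge0$ imply $z_n\to^sz$. It is \emph{pseudomonotone} if, for $z^*\in T(z)$ and $y^*\in T(y)$, the inequality $\langle z^*,y-z\rangle\ge0$ implies $\langle y^*,y-z\rangle\ge0$.

The counterpart of $\Sigma_>$ is the following implication, for $z_n^*\in T(z_n)$:
\begin{equation}\label{eq:SigmaT}
z_n\to^wz,\quad u_n\to^sz,\quad\langle z_n^*,u_n-z_n\rangle>0\ \ \forall n\quad\Longrightarrow\quad z_n\to^sz.
\end{equation}
Every bounded operator of type $S_+$ satisfies \eqref{eq:SigmaT}.

\begin{theorem}\label{th:QVI}
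\begin{enumerate}[(1)]
\item Let $(C,\Phi)$ be an admissible pair in a normed space. Suppose that, on $D=\Phi(C)$, the map $T$ has nonempty values, is locally bounded and norm-to-weak$^*$ upper semicontinuous, and satisfies \eqref{eq:SigmaT}. Then $QVI(T,\Phi)$ has a projected solution.
\item Let $X$ be a Banach space. Let $T$ be pseudomonotone, locally bounded and norm-to-weak$^*$ upper semicontinuous on $X$, with nonempty weak$^*$ compact values. Then $T$ has the projected solution property if and only if \eqref{eq:SigmaT} holds on $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Clearly $G_T$ satisfies (G1), and \eqref{eq:SigmaT} gives (G3). To check (G2), let $(z_n,y_n)\to^s(z,y)$ in $D\times D$ and let $\e>0$. The weak$^*$ open set $\{z^*:\langle z^*,y-z\rangle<G_T(z,y)+\e\}$ contains $T(z)$, so it contains $T(z_n)$ for large $n$. By local boundedness, $\limsup G_T(z_n,y_n)\le G_T(z,y)+\e$. Thus Theorem \ref{th:convex} applies.

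(2) The supremum defining $G_T$ is attained, so $G_T$ is pseudomonotone. It is upper semicontinuous by the argument above. Since $G_T(z,z+t(u-z))=tG_T(z,u)$ for $t>0$, condition $\Sigma_>$ on $X$ is equivalent to \eqref{eq:SigmaT}. Apply Theorem \ref{th:iff}.
\end{proof}

Part (1) removes both asymptotic regularity and separability from \cite[Theorem 4.3]{BMR}. Indeed, in a separable space a bounded map whose graph is sequentially closed in the norm$\times$weak$^*$ sense is norm-to-weak$^*$ upper semicontinuous, because bounded sequences in $X^*$ have weak$^*$ convergent subsequences. In contrast with \cite{BenLor24}, part (1) uses no generalized monotonicity.

For monotone operators we can say exactly how much of $S_+$ is needed.

\begin{theorem}\label{th:monotone}
Let $X$ be a Banach space, let $T:X\to X^*$ be monotone, bounded and continuous, and let $Z=T^{-1}(0)$. Then $T$ has the projected solution property if and only if
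\begin{equation}\label{eq:Splus}
z_n\to^wz\notin\operatorname{int}Z,\quad\liminf\langle Tz_n,z-z_n\rangle\ge0\quad\Longrightarrow\quad z_n\to^sz.
\end{equation}
In particular, if $\operatorname{int}Z=\emptyset$, this property is equivalent to $S_+$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:QVI}(2), we must show that \eqref{eq:SigmaT} and \eqref{eq:Splus} are equivalent.

Assume \eqref{eq:Splus} and take sequences as in \eqref{eq:SigmaT}. By monotonicity, $\langle Tu_n,u_n-z_n\rangle>0$. Hence $u_n\notin Z$, and so $z\notin\operatorname{int}Z$. Since $T$ is bounded, $\liminf\langle Tz_n,z-z_n\rangle\ge0$. Therefore $z_n\to^sz$.

Now suppose that \eqref{eq:Splus} fails. After a translation and a passage to a subsequence, $0\notin\operatorname{int}Z$, $z_n\to^w0$, $\inf_n\|z_n\|>0$ and $\limsup\langle Tz_n,z_n\rangle\le0$. Fix $k\ge1$. Choose $a=a_k$ with $\|a\|\le1/k$ and $Ta\ne0$, taking $a=0$ if $T(0)\ne0$. In either case $\langle T(0),a\rangle=0$. For $s>0$, monotonicity gives
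$$
\langle Tz_n,z_n+sa\rangle\ge\langle T(-sa),z_n+sa\rangle,
$$
whence $\liminf\langle Tz_n,a\rangle\ge\langle T(-sa),a\rangle$. Letting $s\to0$, we get $\liminf\langle Tz_n,a\rangle\ge0$. Put $w_n=a+z_n/2$, so that $2a-w_n=w_n-z_n=a-z_n/2$. By monotonicity again,
\begin{equation}\label{eq:mid}
\liminf\langle Tw_n,2a-w_n\rangle\ge\liminf\langle Tz_n,a-z_n/2\rangle\ge0.
\end{equation}

Moreover, $\liminf\|Tw_n\|>0$, by Minty's argument. Otherwise, passing to the limit along a subsequence in $\langle Ty-Tw_n,y-w_n\rangle\ge0$, we would get $\langle Ty,y-a\rangle\ge0$ for all $y$. Taking $y=a+sd$ with $d$ arbitrary and $s\downarrow0$ would give $Ta=0$.

By this and \eqref{eq:mid}, there are $n_k\ge k$ and $b_k$ with $\|b_k\|\le1/k$ such that the points $z_k'=a_k+z_{n_k}/2$ and $u_k=2a_k+b_k$ satisfy $\langle Tz_k',u_k-z_k'\rangle>0$. Since $u_k\to^s0$, $z_k'\to^w0$ and $z_k'\not\to^s0$, implication \eqref{eq:SigmaT} fails.
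\end{proof}

For affine operators, the converse holds with no monotonicity at all.

\begin{theorem}\label{th:affine}
Let $X$ be a Banach space and let $Tz=Az+g$, where $A:X\to X^*$ is bounded and linear and $g\in X^*$. Suppose that $T$ is not identically zero. The following are equivalent:
\begin{enumerate}[(1)]
\item $T$ has the projected solution property;
\item $\liminf\langle Az_n,z_n\rangle>0$ for every weakly null sequence of unit vectors;
\item $T$ is of type $S_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $z_n\to^wz$, then $\langle Tz_n,z_n-z\rangle=\langle A(z_n-z),z_n-z\rangle+o(1)$. Hence (2) implies (3). By Theorem \ref{th:QVI}(1), (3) implies (1).

Suppose that (2) fails. Then there are unit vectors $z_n\to^w0$ with $\limsup\langle Az_n,z_n\rangle\le0$. A translation does not change $A$, so we may assume $g\ne0$. Pick $d$ with $\langle g,d\rangle=1$, and apply Lemma \ref{lem:subseq} with $z_n^*=Az_n$. Then
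$$
\omega_n=\frac1n+\max_{q\in[z_n,z_{n+1}]}\Big(|\langle g,q\rangle|+\max\{\langle Aq,q\rangle,0\}\Big)\to0.
$$
Put $v_1=0$ and $v_n=4(\omega_{n-1}+\omega_n)d$ for $n\ge2$. For $n\ge2$ and $t\in[n,n+1]$, write $p=p(t)$ and $v=v(t)=\delta d$, where $\delta\ge4\omega_n$. If $w=\alpha v+(1-\alpha)p$ with $\alpha\in[0,1]$, then
$$
\langle Tw,p-v\rangle=\langle g,p\rangle+(1-\alpha)\langle Ap,p\rangle-\delta+\delta\big[\alpha\langle Ad,p-v\rangle-(1-\alpha)\langle Ap,d\rangle\big].
$$
As $t\to\infty$ we have $p\to^w0$ and $v\to^s0$, so the bracket tends to $0$ uniformly in $\alpha$. For large $t$, therefore, $\langle Tw,p-v\rangle\le\omega_n-\delta/2<0$. Since $p-w=\alpha(p-v)$, the only possible element of $\Sol(G_T,[v,p])$ is $p$, and $\|p\|\ge1/3$. By Lemma \ref{lem:obstruction}, (1) fails.
\end{proof}

\begin{remark}
Kanzow and Steck \cite[Theorem 4.4]{KanSteck19} proved that, in a Banach space, $QVI(T,\Phi)$ is solvable for every bounded Brezis pseudomonotone $T$ when $\Phi$ is a weakly Mosco continuous self-map of a weakly compact convex set, with nonempty closed convex values. Constant operators are covered by their theorem. By Theorem \ref{th:affine}, a nonzero constant operator on an infinite dimensional reflexive space never has the projected solution property. On the other hand, the zero operator always has it, by Theorem \ref{th:convex}.
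\end{remark}

\section{Conclusions}

The assumptions that \cite{BMR} places on the data already guarantee a projected solution, whatever the behaviour of the iteration considered there. In separable spaces, projected solutions can be approximated by solving finite dimensional problems. For pseudomonotone convex bifunctions, and for affine operators, we have determined exactly when a projected solution exists for all admissible constraints. We have not obtained such a characterization for general nonmonotone bifunctions, nor a rate of convergence for Algorithm 1. Both questions deserve further study.

\end{document}
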